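\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{Entanglement can defeat the Bertrand paradox\\ in markets with uncertain costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study Bertrand competition with a homogeneous product and linear demand among an even number of firms, half of which have a low cost. No firm knows which half. Each firm sees a private signal and may make any local measurement and post any price. We construct correlated signals for which every equilibrium without entanglement is nearly competitive and nearly profitless, even after a prescribed number of bits of communication. With entanglement and no communication, the same market has an exact Nash equilibrium whose profit is nearly the largest that any information structure allows. For a large enough cost gap this is the monopoly profit, although with four or more firms the profit would be zero if costs were public. For two firms we also prove an impossibility theorem: if the signals are independent and classical strategies can barely correlate sales with costs, the paradox survives for every shared state.
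\end{abstract}

\section{Introduction}

Two firms that sell the same product at the same cost, and compete in prices, earn nothing. Fr\k{a}ckiewicz and S\l adkowski \cite{FS} asked whether quantum game theory removes this paradox. They found that the Li--Du--Massar scheme \cite{LDM} gives no symmetric profitable equilibrium, whereas a two-qubit scheme gives each firm half of the monopoly profit. In both schemes a firm's price depends on the choices of both players, and in the second one maximal entanglement forces the two prices to be equal. The gain can therefore be attributed to a change of the rules (compare \cite{EP}). This leaves open whether entanglement can sustain monopoly profit when every firm controls its own price.

With complete information it cannot. Local measurements then yield only correlated equilibria \cite{Deck,Zhang}, and these are competitive \cite{JS}. With private information, entanglement can create new equilibria \cite{LaMura,BL,Auletta}, and so can separable states \cite{WSW}. Most known examples have payoffs designed around a Bell inequality. The closest market example known to us is that of Dahl and Landsburg \cite{DL}, where quantum strategies raise the profit of two firms that choose between two given prices under uncertain demand.

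We keep the Bertrand payoffs and the continuum of prices, make the costs uncertain, and design only the firms' signals. For any even number of firms, Theorem~\ref{main} gives a market in which equilibrium profit is almost zero without entanglement, even with a prescribed amount of communication, and almost maximal in an exact equilibrium with entanglement. For two firms and a large enough cost gap, the payoffs approach the Pareto optimal profile of \cite{FS}. Our signals are correlated across firms. Theorem~\ref{indep} shows that, for two firms, this mechanism cannot work with independent signals.

Several ingredients come from elsewhere. A Bell inequality for the order of two outputs appears in \cite{ZRGW}; there the classical success probability is $3/4$ and the quantum one tends to $1$. Our signals combine the noisy bases of the Khot--Vishnoi game \cite{KV,BRSW} with the shifts on many scales used for the maximum acyclic subgraph problem \cite{CMM,GMR}. Those works suggest a large gap for players who cooperate. The difficulty here is that the firms compete, so every price cut and every change of measurement must be unprofitable. We also use the uniform deviations of \cite{JS,BBM} and a ladder of beliefs in the manner of \cite{Rubinstein}.

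\section{Bertrand oligopoly problem with uncertain costs}

There are $n=2m$ firms, and the demand is $q(p)=\max\{a-p,0\}$. Firm $i$ posts a price $p_i\geqslant0$. The firms that post the market price $P=\min_i p_i$ share $q(P)$ equally, and $D_i=D_i(p_1,\dots,p_n)$ denotes the sales of firm $i$. Fix costs $0\leqslant c<C<a$, and put $\bar c=(c+C)/2$ and $h=(C-c)/2$. A uniformly random sign $s$ determines the marginal costs and payoffs
\[
c_i=\bar c+(-1)^i hs,\qquad u_i=(p_i-c_i)D_i .
\]
Thus the odd firms have cost $c$ and the even firms have cost $C$ if $s=1$, and conversely if $s=-1$.

A \emph{market} is a joint law of $s$ and private signals $x_1,\dots,x_n$, with values in standard Borel spaces, such that $\E[s\mid x_i]=0$ for each $i$. In every market it is an equilibrium for all firms to post $\bar c$ and earn zero.

An \emph{outcome} is a joint law of $(s,p_1,\dots,p_n)$. It is \emph{stable} if no firm gains in expectation by replacing $p_i$ with a function of $p_i$. (All functions are measurable.) A firm that controls its price can always make such a replacement. Hence every equilibrium outcome is stable, whatever information or devices are available before the prices are posted. Write
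\begin{gather*}
L(p)=(p-c)q(p),\qquad \bar L(p)=(p-\bar c)q(p),\qquad H(p)=(C-p)q(p),\\
p^\circ=\min\Big\{\frac{a+c}{2},\ \bar c+\frac{h}{n-1}\Big\}.
\end{gather*}
Then $\bar c<p^\circ\leqslant C$. If $C-c\geqslant(1-1/n)(a-c)$, then $L(p^\circ)$ is the monopoly profit $(a-c)^2/4$.

\begin{proposition}\label{upper}
Every stable outcome has total expected profit at most $L(p^\circ)$.
\end{proposition}

\begin{proof}
Since $\sum_iu_i\leqslant L(P)$, we may assume $p^\circ<(a+c)/2$. Let $b$ not be an atom of $P$, and let firm $i$ replace $p_i$ with $\min\{p_i,b\}$. Its payoff is unchanged if $P<b$ and becomes $(b-c_i)q(b)$ if $P>b$. Summing the stability conditions gives
\[
n\bar L(b)\Pr(P>b)\leqslant\E[L(P);P>b].
\]
Let $b_1=\min\{\operatorname{ess\,sup}P,(a+c)/2\}$, so that $L(P)\leqslant L(b_1)$ almost surely. If $b_1>p^\circ$, letting $b\uparrow b_1$ gives $n(b_1-\bar c)\leqslant b_1-c$, that is, $b_1\leqslant p^\circ$. Hence $b_1\leqslant p^\circ$ and $L(P)\leqslant L(p^\circ)$.
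\end{proof}

Profit in a stable outcome requires that sales can be correlated with costs. Define the \emph{bias} of an outcome by
\[
\beta=\sup\big|\E\big[s\,D_i(\varphi_1(p_1),\dots,\varphi_n(p_n))\big]\big|,
\]
where the supremum is over all $i$ and all maps $\varphi_j\colon[0,\infty)\to[0,\infty)$.

\begin{proposition}\label{comp}
A stable outcome with bias $\beta$ has total expected profit $O(\beta^{1/3})$, and $\Pr(|P-\bar c|>\varepsilon)=O(\beta^{1/3}/\varepsilon)$ for $0<\varepsilon\leqslant1$. The constants depend only on $n,a,c,C$.
\end{proposition}

\begin{proof}
Before and after any replacement of a price, $\E u_i$ differs from $\E[(p_i-\bar c)D_i]$ by at most $h\beta$. The deviations used above therefore give
\[
\E[n\bar L(b)-\bar L(P);P>b]\leqslant2nh\beta .
\]
Let $\Gamma$ be the value of $\bar L$ at the point of $[\bar c,(a+\bar c)/2]$ nearest to $P$. Then $\Gamma\geqslant\bar L(P)$ and $0\leqslant\Gamma\leqslant z_0=(a-\bar c)^2/4$. Substituting $z=\bar L(b)$ for $b$ in that interval, and using $n\geqslant2$, we get
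\[
\E[2z-\Gamma;\Gamma>z]\leqslant2nh\beta\quad\text{for almost all }z\in(0,z_0).
\]
Multiply by $z$ and integrate. This gives $\E\Gamma^3/6\leqslant nh\beta z_0^2$, so $\E\Gamma=O(\beta^{1/3})$. The total profit is at most $\E\Gamma+nh\beta$.

Each firm can secure zero by posting $a$, so $\E\bar L(P)\geqslant-nh\beta$. Thus the nonnegative variable $2\Gamma-\bar L(P)$ has mean $O(\beta^{1/3})$. It is at least a constant times $\varepsilon$ when $|P-\bar c|>\varepsilon$, and Markov's inequality completes the proof.
\end{proof}

\section{Quantum Bertrand oligopoly}

In the quantum game the firms share a state on a tensor product of separable Hilbert spaces, prepared independently of $s$ and of the signals. A strategy of firm $i$ assigns to each signal $x_i$ a positive operator valued measure (POVM) on $[0,\infty)$, acting on that firm's space. The result of the measurement is its price. Nash equilibrium refers to deviations to all such strategies, as in \cite{Auletta}.

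We compare this with a generous classical benchmark. Call an outcome a \emph{$B$-bit outcome} if it can be generated as follows. Given a random variable independent of $(s,x_1,\dots,x_n)$, the space of signal profiles is partitioned into at most $2^B$ product sets, and on each of them every $p_i$ is a function of $x_i$. The case $B=0$ covers classical correlation and fully separable states. The general case also covers a subsequent exchange of $B$ bits, since each transcript of a protocol determines a product set.

\begin{theorem}\label{main}
Let $n$ be even, $0\leqslant c<C<a$, $\varepsilon>0$ and $B\geqslant0$. There is a market with the following properties.
\begin{enumerate}
\item[(i)] Every stable $B$-bit outcome has total expected profit at most $\varepsilon$ and satisfies $\Pr(|P-\bar c|>\varepsilon)\leqslant\varepsilon$.
\item[(ii)] For some shared state, the quantum game has a Nash equilibrium in which each firm earns at least $L(p^\circ)/n-\varepsilon$. With probability at least $1-\varepsilon$, a low-cost firm serves the market at a price within $\varepsilon$ of $p^\circ$.
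\end{enumerate}
The state consists of classical correlation and one finite-dimensional maximally entangled state for each pair of firms $(2j-1,2j)$.
\end{theorem}

\subsection{The market and its classical outcomes}\label{market}

We first define the signals $(x,y)$ of one pair, with $x$ going to the odd firm. The parameters are $\kappa\in(0,1/2]$, $\alpha,\rho\in(0,1)$ and an integer $d\geqslant2$. Let $\{\cdot\}$ denote the fractional part, and put
\[
F(t)=\min\{1,(t/\kappa)^\alpha\},\qquad \eta=1-\rho^2 .
\]
Give $X=[0,1)\times(\mathbb R/\mathbb Z)^d$ the uniform measure, and let $v=(j/d)_{j=0}^{d-1}$. The maps
\[
S_t(w,\theta)=\big(\{w+dt\},\ \theta+\lfloor w+dt\rfloor v\big)
\]
form a measure-preserving action of $\mathbb R/\mathbb Z$ on $X$.

Independently of each other and of $s$, take $x$ uniform on $X$, a number $r$ with distribution function $F$, and a vector $\zeta$ of $d$ independent centred normal variables with $\E e^{2\pi i\zeta_j}=\rho$. Set
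\[
y=S_{sr}x+(0,\zeta).
\]
We write $x=(w,\theta)$ and $y=(w',\theta')$. Given $(s,r,\zeta)$, the signal $y$ is uniform and $x=S_{-sr}y-(0,\zeta)$. Hence $(s,x,y)$ has the same law as $(-s,y,x)$. The $m$ pairs receive such signals independently given $s$. This defines a market.

We use Weissler's theorem \cite{Weissler}: the operator on the circle with Fourier multipliers $\rho^{j^2}$, $j\in\mathbb Z$, is a contraction from $L^p$ to $L^{p'}$ if $1<p\leqslant p'$ and $\rho^2\leqslant(p-1)/(p'-1)$. By Minkowski's inequality, so are its tensor powers. Taking $p=1+\rho$ and $p'=1+1/\rho$ and applying H\"older's inequality, we obtain
\begin{equation}\label{hyper}
\Pr(\theta\in A,\ \theta+\zeta\in A')\leqslant(|A||A'|)^{1/(1+\rho)}
\end{equation}
for $A,A'\subseteq(\mathbb R/\mathbb Z)^d$, where $|\cdot|$ denotes measure.

\begin{lemma}\label{order}
For all $f,g\colon X\to[-\infty,\infty]$ and every integer $l\geqslant2$,
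\[
\big|\E[s;f(x)<g(y)]\big|\leqslant\delta:=\pi\alpha l+2^{-(l-1)(1-\rho)/(1+\rho)}+F(1/d).
\]
\end{lemma}

\begin{proof}
The density $F'$ is nonincreasing on $(0,\infty)$, and $F'(t)\leqslant\alpha/t$. For $z>0$, the integrals of $\sin(zt)F'(t)$ over successive half-periods alternate in sign and do not increase in modulus. So
\[
|\E\sin(zr)|\leqslant\int_0^{\pi/z}zt\,\frac{\alpha}{t}\,dt=\pi\alpha .
\]
The space $L^2(X)$ is the orthogonal sum of subspaces on which $S_t$ acts as $e^{2\pi ijt}$, $j\in\mathbb Z$. On these, $\E[sS_{sr}]$ acts as $i\,\E\sin(2\pi jr)$. Averaging over $\zeta$ is a contraction, and therefore
\begin{equation}\label{rect}
\big|\E[s;x\in A,\ y\in A']\big|\leqslant\pi\alpha\sqrt{|A||A'|}\qquad(A,A'\subseteq X).
\end{equation}

By applying $\arctan$ we may assume that $f$ and $g$ are finite. Let $N=2^{l-1}$, and cut the line at the quantiles of orders $1/N,\dots,(N-1)/N$ of the average of the laws of $f(x)$ and $g(y)$. We get at most $N-1$ points and at most $N$ open intervals, each interval having mass at most $1/N$. Label these cells in increasing order by strings of $l$ bits.

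Suppose first that $f(x)<g(y)$ lie in different cells. For each of the $l$ positions, the event that the labels first differ there is a union of sets $A\times A'$, one for each common prefix. The sets $A$ are disjoint, and so are the sets $A'$. By (\ref{rect}) and the Cauchy--Schwarz inequality, each position contributes at most $\pi\alpha$.

It remains to bound the probability that $f(x)$ and $g(y)$ lie in the same open interval. Let $A_j,A'_j$ be the preimages of the $j$th interval, so that $|A_j||A_j'|\leqslant N^{-2}$. Let $a_j(w),a_j'(w')$ be the measures of their sections. Conditioning on $(w,s,r)$ and using (\ref{hyper}), we bound the probability by $\E\,\Theta(w,w')$, where
\[
\Theta(w,w')=\sum_j\big(a_j(w)a_j'(w')\big)^{1/(1+\rho)}\leqslant\sum_j\sqrt{a_j(w)a_j'(w')}\leqslant1 .
\]
The density of $\{dr\}$ at $z$ is $\sum_{j\geqslant0}d^{-1}F'((j+z)/d)\geqslant1-F(1/d)$. Hence the density of $(w,w')$ is at least $1-F(1/d)$ on the unit square. By Jensen's inequality,
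\[
\E\,\Theta\leqslant F(1/d)+\iint\Theta\leqslant F(1/d)+N^{1-2/(1+\rho)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{bits}
In this market, every $B$-bit outcome has bias at most $2^Bam\delta$.
\end{lemma}

\begin{proof}
Breaking ties by a uniformly random priority order, we can write
\begin{equation}\label{sales}
D_i=\int_0^a\E_{\rm order}\Big[\one(p_i<z)\prod_{j\neq i}\one(p_i\prec_jp_j)\Big]dz ,
\end{equation}
where each $\prec_j$ is $<$ or $\leqslant$. Fix $z$, the order, the shared random variable and one of the product sets. Let $I$ be the integrand, evaluated at the prices $\varphi_j(p_j)$ and multiplied by the indicator of that set.

As a function of the signals $(x,y)$ of any one pair, $I$ is the indicator of a set $A\times A'$, possibly intersected with one inequality between a function of $x$ and a function of $y$. Such an indicator is a pointwise limit of indicators $\one(f(x)<g(y))$: set $f=\infty$ off $A$ and $g=-\infty$ off $A'$, change signs if necessary, and approximate a weak inequality by strict ones. By Lemma~\ref{order}, switching this pair from its law given $s=1$ to its law given $s=-1$ changes $\E I$ by at most $2\delta$. Switching the pairs in turn gives $|\E[sI]|\leqslant m\delta$. Now sum over the product sets and integrate.
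\end{proof}

\subsection{Bertrand oligopoly with entangled pairs}

Each pair shares the state $|\Phi\rangle=d^{-1/2}\sum_{j=0}^{d-1}|j\rangle|j\rangle$. The odd firm measures in the orthonormal basis
\[
|e_k(\theta)\rangle=\frac1{\sqrt d}\sum_{j=0}^{d-1}e^{2\pi i(\theta_j-jk/d)}|j\rangle,\qquad k=0,\dots,d-1,
\]
and the even firm measures in the complex conjugate of the basis $|e_{k'}(\theta')\rangle$. From the results $k,k'$ they compute their \emph{ranks}
\[
\xi=(k+w)/d,\qquad \xi'=(k'+w')/d .
\]

\begin{lemma}\label{meas}
The rank $\xi$ is uniform on $[0,1)$, and the joint law of the variables is described by
\[
\xi'=\{\xi+sr+Z\},
\]
where $(x,k)$, $s$, $r$ and $Z$ are independent. Here $Z$ is set to $0$ with probability $1-\eta$ and is otherwise drawn uniformly from $\{0,1/d,\dots,(d-1)/d\}$.

If the odd firm uses any other POVM, the joint law of $s$, $\xi'$ and its price can also be obtained by making the prescribed measurement and then drawing a price from a distribution depending on $(x,k)$. The same statements hold for the even firm, with $s$ replaced by $-s$.
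\end{lemma}

\begin{proof}
Fix $(s,r,x)$ and put $\nu=\lfloor w+dsr\rfloor$. If the odd firm uses a POVM $M$, the probability that its price lies in $A$ and its partner obtains $k'$ is $d^{-1}\langle e_{k'}(\theta')|M(A)|e_{k'}(\theta')\rangle$. With indices modulo $d$, we have $e_{k'}(\theta')=e_{k'-\nu}(\theta+\zeta)$. Averaging the corresponding projection over $\zeta$ multiplies its off-diagonal entries by $\rho^2$, which gives
\[
(1-\eta)\,|e_{k'-\nu}(\theta)\rangle\langle e_{k'-\nu}(\theta)|+\frac{\eta}{d}\,\mathrm{Id}.
\]
The probability is therefore
\[
\sum_k\frac1d\,\langle e_k(\theta)|M(A)|e_k(\theta)\rangle\Big((1-\eta)\one(k'=k+\nu)+\frac\eta d\Big).
\]
Thus $M$ has the same effect as measuring $k$ and drawing a price from $\langle e_k(\theta)|M(\cdot)|e_k(\theta)\rangle$. The formula also shows that $k$ is uniform and that $k'=k+\nu+dZ$ modulo $d$. Since $\nu+w'=w+dsr$, the expression for $\xi'$ follows. For the even firm, use the symmetry of the signals and complex conjugation.
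\end{proof}

A firm's rank tells it nothing about $s$. Nevertheless, with probability at least $1-\eta-\kappa$, the low-cost member of the pair has the lower rank.

\subsubsection*{Nash equilibrium analysis}

Prices will increase with rank. A firm that slightly raises its price then mainly loses profitable sales, and a firm that slightly lowers it mainly gains unprofitable ones. The next lemma makes this precise. It also deals with large deviations and with ranks that wrap around the ends of $[0,1)$.

\begin{lemma}\label{best}
Let $0<\mu\leqslant\mu'$ and $\Lambda>0$, and let $\cL,\cH\colon[0,1]\to[\mu,\mu']$ satisfy:
\begin{enumerate}
\item[(a)] $|\cL_t-\cL_{t'}|+|\cH_t-\cH_{t'}|\leqslant\Lambda|t-t'|$;
\item[(b)] $\cH$ is nonincreasing, $\cL\geqslant\cH$, and $\cL_0=\cH_0$;
\item[(c)] $\cL_{t'}\geqslant\cL_t-\cH_t+\mu$ whenever $t\leqslant t'$.
\end{enumerate}
Suppose that $\kappa\leqslant\mu/(2\Lambda)$ and $\eta\leqslant\mu/(17\mu')$. Then for every fixed $\xi\in[0,1)$ the function
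\begin{equation}\label{V}
V(t)=\cL_t\Pr(\{\xi+r+Z\}>t)-\cH_t\Pr(\{\xi-r+Z\}>t)
\end{equation}
attains its maximum on $[0,1]$ at $t=\xi$.
\end{lemma}

\begin{proof}
Put $G_z^\pm(t)=\Pr(\{z\pm r\}>t)$ and $W_z=\cL G_z^+-\cH G_z^-$. Then $V$ is $(1-\eta)W_\xi$ plus $\eta$ times an average of functions $W_z$. Let $\Delta=|t-\xi|$ and $\Delta_0=\min\{\Delta,1-\Delta\}$. We repeatedly use $F(z)\geqslant\min\{1,z/\kappa\}$.

Since $F'$ is nonincreasing, $\{z\pm r\}$ lies between $t$ and $t'$ with probability at most $F(|t-t'|)$. Hence
\[
|W_z(t)-W_z(t')|\leqslant2\mu'F(|t-t'|)+\min\{\Lambda|t-t'|,2\mu'\}\leqslant4\mu'F(|t-t'|).
\]
Also $W_z(0)=W_z(1)=0$. Passing from $t$ to $\xi$ either directly or through the endpoints, we get
\begin{equation}\label{noise}
|W_z(\xi)-W_z(t)|\leqslant8\mu'F(\Delta_0)\quad\text{for every }z .
\end{equation}
We claim that
\begin{equation}\label{kink}
W_\xi(\xi)-W_\xi(t)\geqslant\tfrac12\mu F(\Delta_0).
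\end{equation}
The relevant probabilities are
\[
\begin{array}{lll}
t\geqslant\xi:& G^+_\xi=F(1-\xi)-F(\Delta),& G^-_\xi=F(1-\Delta)-F(\xi),\\[3pt]
t\leqslant\xi:& G^+_\xi=F(1-\xi)+1-F(1-\Delta),& G^-_\xi=F(\Delta)+1-F(\xi).
\end{array}
\]
There are three cases.
\begin{enumerate}
\item Let $\Delta\leqslant\kappa$, so that $F(1-\Delta)=1$. Moving from $\xi$ to $t$ either lowers $G_\xi^+$ by $F(\Delta)$ or raises $G_\xi^-$ by $F(\Delta)$, and leaves the other unchanged. The left side of (\ref{kink}) is at least $\mu F(\Delta)-\Lambda\Delta\geqslant\frac12\mu F(\Delta)$.

\item Let $\Delta>\kappa$ and $t>\xi$. Then $F(\Delta)=F(1-\xi)=1$, and by (b) the left side is
\[
(\cL_\xi-\cH_\xi)+(\cH_\xi-\cH_t)F(\xi)+\cH_tF(1-\Delta)\geqslant\mu F(1-\Delta).
\]

\item Let $\Delta>\kappa$ and $t<\xi$. Then $F(\Delta)=F(\xi)=1$. With $f=F(1-\xi)$ and $g=F(1-\Delta)\geqslant f$, the left side is
\[
f\cL_\xi+(g-f)\cL_t-(\cL_t-\cH_t).
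\]
If $1-\Delta\geqslant\kappa$, then $g=1$ and this equals $f(\cL_\xi-\cL_t+\cH_t)+(1-f)\cH_t$, which is at least $\mu$ by (c). Otherwise $\cL_t-\cH_t\leqslant\Lambda t\leqslant\Lambda(1-\Delta)\leqslant\Lambda\kappa g$, so the expression is at least $\frac12\mu g$.
\end{enumerate}
This proves (\ref{kink}). Together with (\ref{noise}) it gives
\[
V(\xi)-V(t)\geqslant\big(\tfrac12(1-\eta)\mu-8\eta\mu'\big)F(\Delta_0)\geqslant0.\qedhere
\]
\end{proof}

When $n\geqslant4$, the pairs must also be kept from undercutting one another. We arrange that every pair, whatever it observes, expects to be the cheapest with probability at least about $1/m$.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $p^*\in(\bar c,p^\circ)$. On $[\bar c,p^*]$ the function $L$ increases, $H$ is positive and decreases, and
\begin{equation}\label{omega}
0\leqslant L-H\leqslant\omega L,\qquad\text{where }\ \omega=\frac{2(p^*-\bar c)}{p^*-c}<\frac1m .
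\end{equation}
The last inequality is equivalent to $p^*<\bar c+h/(n-1)$. Choose $\tau>0$ so small that
\[
R_*=(1-\tau)(1-2n\tau)/m>\omega .
\]

\emph{The strategies.} The classical part of the shared state assigns a \emph{level} to each pair. Draw $Y$ with $\Pr(Y=j)=\tau(1-\tau)^{j-1}$, $j\geqslant1$. A uniformly chosen pair gets level $Y$, and all other pairs get level $Y+1$. A firm sees only the level $\lambda$ of its own pair. By Bayes' rule, given $\lambda$, its pair is the chosen one with probability at least $(1-\tau)/m$. For $0\leqslant z<1$ and $0\leqslant t\leqslant1$ define
\[
Q_\lambda(z)=\tau z+\tau^\lambda\frac{z}{1-z},\qquad b_\lambda(t)=\bar c+(p^*-\bar c)\,Q_\lambda^{-1}(t).
\]
A firm with level $\lambda$ and rank $\xi$ posts $b_\lambda(\xi)$.

\emph{Competition from other pairs.} Consider a firm with level $\lambda$. Let $R_t$ be the conditional probability that all firms outside its pair post more than $b_\lambda(t)$. By symmetry, the law of the smaller rank in a pair does not depend on $s$. The pairs' ranks are independent given $s$. So $R_t$ is unchanged by further conditioning on $s$ and on the signals and results of the firm's own pair.

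In the coordinate $z=(p-\bar c)/(p^*-\bar c)$, a firm with level $j$ has price distribution function $\min\{1,Q_j(z)\}$. Only levels with $|j-\lambda|\leqslant1$ can occur, and for these $Q_j'\leqslant Q_\lambda'/\tau$. Hence the nonincreasing function $R_t$ is $(n/\tau)$-Lipschitz. If $Q_\lambda(z)\leqslant1$, then $Q_{\lambda+1}(z)\leqslant2\tau$. A union bound on the event that the firm's pair is the chosen one gives $R_t\geqslant R_*$.

\emph{Best replies.} Put
\[
\cL_t=R_t\,L(b_\lambda(t)),\qquad\cH_t=R_t\,H(b_\lambda(t)).
\]
These functions satisfy the hypotheses of Lemma~\ref{best} with
\[
\mu=\min\{R_*H(p^*),\ (R_*-\omega)L(\bar c)\},\qquad\mu'=L(p^*).
\]
Indeed, $b_\lambda$ is $(a/\tau)$-Lipschitz, so (a) holds with a constant $\Lambda$ that is independent of $\lambda,\kappa,\rho,\alpha,d$. Condition (b) follows from (\ref{omega}), monotonicity and $L(\bar c)=H(\bar c)$. For $t\leqslant t'$, (\ref{omega}) gives $\cL_{t'}-(\cL_t-\cH_t)\geqslant(R_*-\omega)L(b_\lambda(t'))$, which proves (c). Choose $\kappa$ and $\eta$ as the lemma requires.

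By Lemma~\ref{meas}, a deviating firm may as well make the prescribed measurement first. Its rivals' prices then have no atoms, so ties can be ignored. Posting $b_\lambda(t)$ yields $V(t)/2$, with $V$ as in (\ref{V}). A price above $b_\lambda(1)$ loses to the partner and yields zero. A price $p<\bar c$ always wins and yields $\bar L(p)<0$. Since $V(\xi)=\max V\geqslant V(1)=0$, the price $b_\lambda(\xi)$ is a best reply. We have a Nash equilibrium for all $\alpha$ and $d$.

\emph{Choice of parameters.} Each price is below $p^*$, and it is below $p^*-a\sqrt\tau$ with probability at most $Q_1(1-\sqrt\tau)\leqslant2\sqrt\tau$. The seller has cost $c$ with probability at least $1-m(\eta+\kappa)$. Payoffs are bounded, and by symmetry all firms have the same expected payoff. So (ii) holds if we take $p^*$ close to $p^\circ$, then $\tau$ small, and then $\kappa$ and $\eta$ small.

With these fixed, take $l$ large, then $\alpha$ small, and then $d$ large. This makes $\delta$ in Lemma~\ref{order} as small as we wish. Now (i) follows from Lemma~\ref{bits} and Proposition~\ref{comp}.
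\end{proof}

Table~\ref{tab} collects the results. Its second row follows from \cite{JS}: with public costs, the market price in a correlated equilibrium does not exceed the second lowest cost. For $n\geqslant4$, the firms thus earn almost nothing from their signals alone, and nothing from learning the costs. With entanglement they can earn almost the bound of Proposition~\ref{upper}.

\begin{table}[ht]
\centering
\caption{Equilibria of the market in Theorem~\ref{main}.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
Resource & Equilibria & Price & Total profit\\
\hline
No entanglement, $B$ bits & all & $\approx\bar c$ & $\approx0$\\
Public costs, $n\geqslant4$ & all & $c$ & $0$\\
Entanglement, no messages & constructed & $\approx p^\circ$ & $\approx L(p^\circ)$\\
Any information or device & all & & $\leqslant L(p^\circ)$\\
\hline
\end{tabular}
\end{table}

\subsection{Bertrand duopoly with the Li--Du--Massar state}

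The entangling operator of \cite{LDM} prepares the two-mode squeezed state
\[
\hat J(\gamma)|0\rangle|0\rangle=\sech\gamma\sum_{j\geqslant0}(-\tanh\gamma)^j|j\rangle|j\rangle .
\]
Two copies of it are maximally entangled at each fixed total photon number, a fact used in \cite{DGCZ}.

\begin{corollary}
For $n=2$ and all sufficiently large $\gamma$, the state in Theorem~\ref{main}(ii) may be replaced by two copies of $\hat J(\gamma)|0\rangle|0\rangle$. In particular, if $C\geqslant(a+c)/2$, each firm earns at least $(a-c)^2/8-\varepsilon$ in an equilibrium.
\end{corollary}

\begin{proof}
Carry out the construction with $\varepsilon/2$. Since $R_t=1$ for a duopoly, the level can be fixed at $\lambda=1$. Grouping the modes by owner, the two copies are
\[
\sech^2\gamma\sum_{N\geqslant0}(-\tanh\gamma)^N\sum_{j=0}^N|j,N-j\rangle|j,N-j\rangle .
\]
For each $N$, split the $N+1$ local basis vectors into blocks of size $d$ and a remainder of size less than $d$. Each firm measures which block it is in, and the results agree. In a full block the firms hold $|\Phi\rangle$ and play as before. In a remainder both post $\bar c$, which is also an equilibrium. The rival's measurement is block diagonal, so the payoff of any deviation is an average of its payoffs in the blocks. Hence no deviation is profitable. The remainders have total probability at most $d\sech^2\gamma$, which tends to zero.
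\end{proof}

\subsection{Bertrand duopoly with independent signals}

In Theorem~\ref{main}, entanglement turns an arbitrarily small classical bias into a profit of order one. For two firms with independent signals this is impossible.

\begin{theorem}\label{indep}
Consider a market with $n=2$ in which the signals $x,y$ are independent and every $0$-bit outcome has bias at most $\beta_0$. For every shared state, every outcome of the quantum game has bias $O(\beta_0^{1/4})$. Consequently, every Nash equilibrium has total expected profit $O(\beta_0^{1/12})$. The constants depend only on $a,c,C$.
\end{theorem}

Let $\|\cdot\|_p$ denote the Schatten norm. We use Macaev's theorem \cite[Chapter III]{GK}: the map $\mathcal T$ that keeps the strictly upper triangular blocks of an operator matrix satisfies $\|\mathcal TA\|_{4/3}\leqslant K\|A\|_{4/3}$. The constant $K$ does not depend on the number or the sizes of the blocks. The grouping of Schmidt coefficients by scale below is similar in spirit to \cite{CH}.

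\begin{proof}
Let $\chi(x,y)=\E[s\mid x,y]$, and let $\hat\chi$ be the integral operator with this kernel between the $L^2$ spaces of the two signals. Suppose firm 1 posts $0$ on $A$ and $a$ elsewhere, and firm 2 posts $a$ on $A'$ and $0$ elsewhere. Then $D_1=\frac a2(\one_A+\one_A\one_{A'})$, so $|\E[\chi\one_A\one_{A'}]|\leqslant2\beta_0/a$. Splitting into positive and negative parts and level sets gives $|\E[\chi(x,y)f(x)g(y)]|\leqslant8\beta_0/a$ whenever $|f|,|g|\leqslant1$. Conditioning on an independent copy $(x',y')$, we obtain
\begin{equation}\label{four}
\|\hat\chi\|_4^4=\E[\chi(x,y)\chi(x,y')\chi(x',y)\chi(x',y')]\leqslant8\beta_0/a .
\end{equation}

By (\ref{sales}), as in Lemma~\ref{bits}, it suffices to show that $|\E[s;k<k']|\leqslant24K\|\hat\chi\|_4$ for the real results $k,k'$ of arbitrary local measurements. By rounding and dominated convergence, we may assume that the POVMs $M_x,N_y$ have a common finite set of results. By convexity we may assume that the state is pure, with Schmidt coefficients $\psi_1\geqslant\psi_2\geqslant\cdots$. Put $\Psi=\operatorname{diag}(\psi_j)$ and replace $N_y$ by its transpose in the Schmidt basis. Then $\E[s;k<k']=\Omega(\Psi,\Psi)$, where
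\[
\Omega(\Psi',\Psi'')=\E\Big[\chi(x,y)\sum_{k<k'}\tr\big(\Psi'M_x(k)\Psi''N_y(k')\big)\Big]
\]
for real diagonal Hilbert--Schmidt operators $\Psi',\Psi''$. This form is bounded, and exchanging its arguments conjugates it.

Let $U$ be the isometry that sends a vector-valued function $f(x)$ to the family $(M_x(k)^{1/2}f(x))_k$, and define $U'$ likewise from $N_y$. Let $\hat1$ be the rank-one integral operator with kernel $1$. The $(k,k')$ block of $U(\hat\chi\otimes\Psi')U'^*$ has kernel $\chi(x,y)M_x(k)^{1/2}\Psi'N_y(k')^{1/2}$. Because $x$ and $y$ are independent, $\Omega(\Psi',\Psi'')$ is the Hilbert--Schmidt inner product of this operator with $\mathcal T\big(U(\hat1\otimes\Psi'')U'^*\big)$. H\"older's inequality and Macaev's theorem give
\begin{equation}\label{holder}
|\Omega(\Psi',\Psi'')|\leqslant K\|\hat\chi\|_4\,\|\Psi'\|_4\,\|\Psi''\|_{4/3}.
\end{equation}

Write $\Psi=\sum_{i\geqslant0}\Psi_i$, where $\Psi_i$ retains the coefficients with $2^i\leqslant j<2^{i+1}$, and put $t_i=2^{i/2}\psi_{2^i}$. Since the coefficients are nonincreasing, $\|\Psi_i\|_p\leqslant2^{i(1/p-1/2)}t_i$ and $\sum_it_i^2\leqslant2$. Applying (\ref{holder}) with the larger index in the first argument, we get
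\[
|\Omega(\Psi,\Psi)|\leqslant K\|\hat\chi\|_4\sum_{i,j}2^{-|i-j|/4}t_it_j\leqslant24K\|\hat\chi\|_4 ,
\]
because $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$. The theorem follows from (\ref{four}) and Proposition~\ref{comp}.
\end{proof}

\section{Conclusions}

With uncertain costs and suitably correlated signals, entanglement can remove the Bertrand paradox while each firm keeps control of its price. For every even number of firms, it supports an equilibrium price near $p^\circ$ in a market where the price without entanglement stays near $\bar c$. No information structure supports a total profit above $L(p^\circ)$.

This is an existence result. The signals are designed for the purpose, have high dimension, and depend on $\varepsilon$ and $B$. The competitive equilibrium also remains an equilibrium of the quantum game. We do not know whether simple signals allow a comparable effect, what happens when the firms cannot be paired by opposite costs, or whether Theorem~\ref{indep} extends to more than two firms.

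\begin{thebibliography}{99}
\bibitem{FS} P. Fr\k{a}ckiewicz, J. S\l adkowski, Quantum approach to Bertrand duopoly, Quantum Inf. Process. 15 (2016), 3637.
\bibitem{LDM} H. Li, J. Du, S. Massar, Continuous-variable quantum games, Phys. Lett. A 306 (2002), 73.
\bibitem{EP} S. J. van Enk, R. Pike, Classical rules in quantum games, Phys. Rev. A 66 (2002), 024306.
\bibitem{Deck} A. Deckelbaum, Quantum correlated equilibria in classical complete information games, arXiv:1101.3380.
\bibitem{Zhang} S. Zhang, Quantum strategic game theory, arXiv:1012.5141.
\bibitem{JS} O. Jann, C. Schottm\"uller, Correlated equilibria in homogeneous good Bertrand competition, J. Math. Econ. 57 (2015), 31.
\bibitem{LaMura} P. La Mura, Correlated equilibria of classical strategic games with quantum signals, arXiv:quant-ph/0309033.
\bibitem{BL} N. Brunner, N. Linden, Bell nonlocality and Bayesian game theory, arXiv:1210.1173.
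\bibitem{Auletta} V. Auletta, D. Ferraioli, A. Rai, G. Scarpa, A. Winter, Belief-invariant and quantum equilibria in games of incomplete information, arXiv:1605.07896.
\bibitem{WSW} Y. X. Wang, G. Scarpa, A. Winter, Playing Bayesian games better with separable quantum states than with any classical correlation, arXiv:2607.09477.
\bibitem{DL} G. B. Dahl, S. E. Landsburg, Quantum strategies, arXiv:1110.4678.
\bibitem{ZRGW} S. Zohren, P. Reska, R. D. Gill, W. Westra, A tight Tsirelson inequality for infinitely many outcomes, arXiv:1003.0616.
\bibitem{KV} S. Khot, N. Vishnoi, The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$, Proc. FOCS 2005.
\bibitem{BRSW} H. Buhrman, O. Regev, G. Scarpa, R. de Wolf, Near-optimal and explicit Bell inequality violations, Theory Comput. 8 (2012), 623.
\bibitem{CMM} M. Charikar, K. Makarychev, Y. Makarychev, On the advantage over random for maximum acyclic subgraph, Proc. FOCS 2007.
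\bibitem{GMR} V. Guruswami, R. Manokaran, P. Raghavendra, Beating the random ordering is hard: inapproximability of maximum acyclic subgraph, Proc. FOCS 2008.
\bibitem{BBM} D. Bergemann, B. Brooks, S. Morris, First-price auctions with general information structures: implications for bidding and revenue, Econometrica 85 (2017), 107.
\bibitem{Rubinstein} A. Rubinstein, The electronic mail game: strategic behavior under ``almost common knowledge'', Amer. Econ. Rev. 79 (1989), 385.
\bibitem{Weissler} F. B. Weissler, Logarithmic Sobolev inequalities and hypercontractive estimates on the circle, J. Funct. Anal. 37 (1980), 218.
\bibitem{DGCZ} L.-M. Duan, G. Giedke, J. I. Cirac, P. Zoller, Entanglement purification of Gaussian continuous variable quantum states, Phys. Rev. Lett. 84 (2000), 4002.
\bibitem{GK} I. C. Gohberg, M. G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, Amer. Math. Soc., 1970.
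\bibitem{CH} M. Coudron, A. W. Harrow, Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion, Proc. CCC 2019.
\end{thebibliography}

\end{document}
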